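# Iterative Decoding over Parallel Channels: A Characterization of Attainable Regions with Applications to Gaussian Channels and Effective SNR Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which sets of channels can form the attainable region of a code ensemble under belief-propagation (BP) decoding. The codes are binary, their Tanner graphs are locally cycle-free (as for LDPC, repeat-accumulate and accumulate-repeat-accumulate codes), and their length tends to infinity. The bits are assigned at random to parallel memoryless symmetric channels.

For two binary-input Gaussian channels which are used with equal probabilities, or whose signal-to-noise ratios (SNRs) are ordered, the answer is explicit. Every attainable region is monotone in two numbers: the average minimum mean-square error (MMSE) of an uncoded bit and the average Bhattacharyya constant. Conversely, every closed set which is monotone in these two numbers is approximated arbitrarily well by attainable regions, at any rate below its smallest capacity.

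For any number of Gaussian channels, the noise boundary lies between the level surfaces of these two averages through the single-channel threshold, and neither surface can be improved. Moreover, the exponential effective SNR gives a lower bound on the bit error probability after every number of iterations. For arbitrary symmetric channels, an exact but multi-letter characterization is obtained.

*Index Terms:* Attainable channel regions, belief propagation, Bhattacharyya constant, density evolution, effective SNR, memoryless binary-input output-symmetric (MBIOS) channels, parallel channels, repeat-accumulate (RA) codes.

# 1 Introduction

On a single Gaussian channel, the asymptotic performance of a code ensemble is summarized by a threshold. On parallel channels, the threshold becomes a surface, called the noise boundary, which delimits the attainable channel region. Liu et al. [1] and Sason and Goldenberg [2] bounded this region from the inside under maximum-likelihood (ML) decoding, assuming a random assignment of the bits to the channels. The accumulate-based codes studied in [2] owe their interest to iterative decoding. Under such decoding, the region is computed by density evolution [3], one ensemble and one point at a time. This leaves open which shapes a noise boundary can have, and how much of it is fixed by the single-channel threshold.

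In system design, the last question is answered by a rule of thumb. The parallel channels are replaced by one channel with an *effective SNR*, usually chosen to match the average Bhattacharyya constant (the exponential mapping) or the average capacity [4]. These rules are validated by simulations.

Several rigorous comparisons are known. BP succeeds on a channel if it succeeds on the erasure channel with the same Bhattacharyya constant [5]. Hassani et al. [6] recently proved the corresponding statement for the ML block error probability of every binary linear code. Burshtein and Miller [7] bound density evolution by tracking the expected soft bit, which is equivalent to the MMSE, and Wang et al. [8] track it jointly with the Bhattacharyya constant. These recursions replace the messages by extremal channels at each iteration, so they do not give tight comparisons between two Gaussian systems. The less noisy order is also preserved by the decoding operations (see [9]). It holds for arbitrary input distributions, however, and it never ranks a Gaussian channel of finite SNR above a non-trivial erasure channel.

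We prove that for two Gaussian channels with ordered SNRs, monotonicity in the average MMSE and the average Bhattacharyya constant is a law which every noise boundary obeys. Apart from the capacity limit, it is the only one. The first half of this statement rests on a class of *unimodal* channels. This class contains all mixtures of Gaussian channels, and it turns out to be closed under both operations of density evolution. The second half rests on a construction which combines channel polarization [10], the amplification idea of Moore and Shannon [11], and the universal ensembles of Kudekar et al. [12].

The results concern the bit error probability of BP on locally cycle-free Tanner graphs. They cover the RA and accumulate-repeat-accumulate (ARA) ensembles of [2], but not turbo codes whose constituent trellises have more than two states.

Section 2 sets up the model. Section 3 derives a comparison of channels which is preserved by BP. Section 4 constructs ensembles with prescribed regions over arbitrary MBIOS channels. Section 5 specializes the comparison to Gaussian channels, and Section 6 states the resulting theorems on attainable regions. Section 7 gives examples, and Section 8 summarizes the paper.

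# 2 Preliminaries

## 2.1 System Model

Each coded bit is sent, independently of the others, over the $j$-th of $J$ MBIOS channels with probability $\alpha_j$. The assignment is independent of the code and is known to the receiver. The bits therefore see a single MBIOS channel, namely the mixture of the $J$ channels.

Let $W_\nu$ be the binary-input Gaussian channel with $E_s/N_0=\nu\in[0,\infty]$. An *SNR profile* is a probability measure $\mu$ on $[0,\infty]$, and $W_\mu$ is the corresponding mixture. Parallel Gaussian channels have $\mu=\sum_j\alpha_j\delta_{\nu_j}$. Continuous profiles describe fully interleaved fading which is known at the receiver.

## 2.2 Channel Parameters and Channel Combining

The facts in this subsection are standard [3, Chapter 4]. For an MBIOS channel $V$, let $y$ be half the log-likelihood ratio given the input $+1$, and let $\theta=|\tanh y|$. Let $S_a$ be the binary symmetric channel with $\theta\equiv a$. Then $S_0$ is useless, $S_1$ is perfect, and $V$ is equivalent to a mixture of the channels $S_\theta$. We identify $V$ with the law of $\theta$, and use the weak topology.

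Define

$$P(V)=\tfrac12\mathbb E[1-\theta],\quad M(V)=\mathbb E[1-\theta^2],\quad \gamma(V)=\mathbb E\sqrt{1-\theta^2},\quad t(V)=\mathbb E[\theta].$$

The first three are the uncoded error probability, the MMSE and the Bhattacharyya constant, and $t=1-2P$. With $C$ denoting the capacity in bits,

$$2P\le M\le 4P,\qquad \gamma^2\le M,\qquad t^2\le 1-M,\qquad \frac{1-M}{2\ln 2}\le C\le 1-M. \tag{1}$$

The variable-node operation $V\circledast V'$ adds independent values of $y$. The check-node operation $V\boxtimes V'$ multiplies independent values of $\theta$. Both operations are commutative, associative, continuous, monotone under degradation, and linear under mixtures in each argument. Direct calculation gives

$$P(S_\theta\circledast S_a)=\frac{1-\max(\theta,a)}2,\qquad M(S_\theta\circledast S_a)=1-a^2-\frac{(1-a^2)^2\theta^2}{1-a^2\theta^2}, \tag{2}$$

where the last expression is zero for $a=1$. We also have

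$$\begin{aligned}\gamma(V\circledast V')&=\gamma(V)\gamma(V'), & \gamma(V\boxtimes V')&\le\gamma(V)+\gamma(V'),\\ t(V\boxtimes V')&=t(V)t(V'), & t(V\circledast V')&\le t(V)+t(V'),\end{aligned} \tag{3}$$

and $1-M$ is multiplicative under $\boxtimes$.

The *tilted measure* of $V$ is $b_V(dy)=e^{-y}\Pr(y\in dy)$ on $\mathbb R$. It is even, it satisfies $b_{V\circledast V'}=b_V*b_{V'}$, and

$$\gamma(V)=\int db_V,\qquad P(V)=\int\tfrac12e^{-|y|}\,db_V,\qquad M(V)=\int\operatorname{sech}y\;db_V. \tag{4}$$

For $0<\nu<\infty$, the tilted measure of $W_\nu$ has the density $e^{-\nu}N_\nu$, where $N_\nu$ is the centered Gaussian density of variance $2\nu$.

## 2.3 Ensembles and Their Attainable Regions

An *ensemble* is a sequence of random Tanner graphs with $n\to\infty$ transmitted variable nodes, and $O(n)$ punctured variable nodes and check nodes. For each $\ell$, we require the depth-$\ell$ neighborhood of a uniformly chosen variable node to be cycle-free with probability tending to one. The *design rate* is the lower limit of the expected number of variable nodes minus check nodes, divided by $n$.

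Let $P_b^{(\ell)}(V)$ be the upper limit, as $n\to\infty$, of the average error probability of the variable nodes after $\ell$ BP iterations. The ensemble *attains* $V$ if $P_b^{(\ell)}(V)\to0$ as $\ell\to\infty$. Its *attainable region* is the set of channels which it attains.

A *formula* $\tau$ is an expression built from copies of one symbol by the operations $\circledast$ and $\boxtimes$. Its *size* is the number of copies, and $\tau(V)$ is the result of substituting $V$ for the symbol.

On a cycle-free neighborhood, the channel from a bit to its BP output is an expression in $V$, $S_0$ and $S_1$. Each of $S_0$ and $S_1$ is neutral for one operation and absorbing for the other. The expression therefore reduces to a constant or to $\tau(V)$, where $\tau$ depends only on the neighborhood.

We say that $V$ *dominates* $V'$ if $M(\tau(V))\le M(\tau(V'))$ for every formula $\tau$. By (1), for every ensemble and every $\ell$,

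$$V\text{ dominates }V'\quad\Longrightarrow\quad P_b^{(\ell)}(V)\le 2P_b^{(\ell)}(V'). \tag{5}$$

**Lemma 1.** If $V$ dominates $V'$, then $M(V)\le M(V')$ and $\gamma(V)\le\gamma(V')$.

*Proof.* The formula of size one gives the first inequality. For the second, it suffices to show that $M(V^{\circledast k})^{1/k}\to\gamma(V)$. This is trivial if $\gamma(V)=0$. Otherwise, (4) gives $M(V^{\circledast k})=\gamma(V)^k\,\mathbb E\operatorname{sech}\Sigma_k$, where $\Sigma_k$ is a sum of $k$ independent variables with law $b_V/\gamma(V)$. This law is even, and it has finite variance because $\int\cosh y\,db_V\le1$. Hence $1\ge\mathbb E\operatorname{sech}\Sigma_k\ge e^{-\mathbb E|\Sigma_k|}\ge e^{-O(\sqrt k)}$. $\square$

# 3 A Comparison of Channels Which Is Preserved by Iterative Decoding

## 3.1 Unimodal Channels

A channel is *unimodal* if its tilted measure consists of a possible atom at zero and a density which is non-increasing in $|y|$. Equivalently, the law of $\theta$ has arbitrary atoms at $0$ and $1$, and on $(0,1)$ it has a density

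$$w(\theta)\,(1-\theta^2)^{-3/2}\qquad\text{with } w \text{ non-increasing}. \tag{6}$$

Let $\mathcal U$ denote this class. It is closed under mixtures and contains every $W_\nu$, so it contains every $W_\mu$.

**Lemma 2.** The class $\mathcal U$ is closed under $\circledast$ and $\boxtimes$.

For $\circledast$, this is Wintner's theorem that a convolution of symmetric unimodal measures is symmetric and unimodal (see [13]). The operation $\boxtimes$ is treated in the Appendix.

## 3.2 Derivation of the Comparison

Let $\Phi$ be either $P$ or $M$. We write $V\preceq_\Phi V'$ if

$$\Phi(V\circledast U)\le\Phi(V'\circledast U)\qquad\text{for all }U\in\mathcal U. \tag{7}$$

This relation is transitive. Taking $U=S_0$ shows that it implies $\Phi(V)\le\Phi(V')$.

**Lemma 3.** If $V\preceq_\Phi V'$ and $Q\in\mathcal U$, then $V\circledast Q\preceq_\Phi V'\circledast Q$ and $V\boxtimes Q\preceq_\Phi V'\boxtimes Q$.

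*Proof.* The first claim holds because $Q\circledast U\in\mathcal U$ for every $U\in\mathcal U$.

For the second claim, it suffices by linearity to treat $Q=S_c$. The cases $c=0$ and $c=1$ are trivial, so let $0<c<1$. Given $U\in\mathcal U$, we construct $U'\in\mathcal U$ and constants $\kappa\in\mathbb R$ and $\lambda>0$ such that

$$\Phi\big((V\boxtimes S_c)\circledast U\big)=\kappa+\lambda\,\Phi(V\circledast U')\qquad\text{for all }V. \tag{8}$$

The claim then follows from (7). It is enough to verify (8) for $V=S_\theta$. Let $a$ denote the random reliability of $U$, and let $w$ be its function in (6).

For $\Phi=P$, let $U'$ have the reliability $r=\min(a/c,1)$. Since

$$\max(c\theta,a)=c\max(\theta,r)+(a-c)^+,$$

equation (2) gives (8) with $\lambda=c$. The function in (6) for $U'$ is

$$c\,w(cr)\left(\frac{1-r^2}{1-c^2r^2}\right)^{3/2},$$

which is non-increasing.

For $\Phi=M$, put $r=ca$ and $k(a)=c^2(1-a^2)^2/(1-r^2)^2\le1$. By (2), the difference

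$$M(S_{c\theta}\circledast S_a)-k(a)\,M(S_\theta\circledast S_r)$$

does not depend on $\theta$. Let the reliability of $U'$ equal $ca$ with conditional probability $k(a)$, and equal $1$ otherwise. Then (8) holds with $\lambda=1$. No atom arises at $r=c$, because $k(1)=0$. The function in (6) for $U'$ equals

$$c\,w(r/c)\left(\frac{1-r^2/c^2}{1-r^2}\right)^{1/2}$$

for $r<c$, and it vanishes for $r\ge c$. It is again non-increasing. $\square$

## 3.3 Statement of the Main Result of Section 3

**Theorem 1 (Comparison of unimodal channels under BP decoding).** Let $V$ and $V'$ be unimodal, let $\Phi\in\{P,M\}$, and assume that $V\preceq_\Phi V'$. Then $\Phi(\tau(V))\le\Phi(\tau(V'))$ for every formula $\tau$. In particular, $V\preceq_MV'$ implies that $V$ dominates $V'$. Likewise, $V\preceq_PV'$ implies that $P_b^{(\ell)}(V)\le P_b^{(\ell)}(V')$ for every ensemble and every $\ell$.

*Proof.* We show by induction on the size that $\tau(V)\preceq_\Phi\tau(V')$. Write $\tau=\tau_1\circ\tau_2$, where $\circ$ is one of the two operations. By Lemma 2, the channels $\tau_i(V)$ and $\tau_i(V')$ are unimodal. Two applications of Lemma 3 give

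$$\tau_1(V)\circ\tau_2(V)\preceq_\Phi\tau_1(V')\circ\tau_2(V)\preceq_\Phi\tau_1(V')\circ\tau_2(V').\qquad\square$$

# 4 Ensembles with Prescribed Attainable Regions

Throughout this section, $\mathcal A$ and $\mathcal B$ are non-empty compact sets of MBIOS channels, not necessarily unimodal. In Sections 4.1 and 4.2, we assume that no member of $\mathcal B$ dominates a member of $\mathcal A$, and we construct an ensemble which attains all of $\mathcal A$ and none of $\mathcal B$. Two published results are used.

*Polarization* [10]. Apply to a channel $V$, $k$ times in succession, one of the maps $Q\mapsto Q\boxtimes Q$ and $Q\mapsto Q\circledast Q$. Fix $0<\delta<\frac12$. As $k\to\infty$, the fraction of the $2^k$ resulting channels with capacity above $1-\delta$ tends to $C(V)$. The fraction with capacity below $\delta$ tends to $1-C(V)$.

*Universal ensembles* [12]. For $0<R_0<C_0\le1$, there is a spatially coupled LDPC ensemble, with bounded degrees and design rate at least $R_0$, which attains every MBIOS channel of capacity at least $C_0$.

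## 4.1 A Formula Which Separates Two Sets of Channels

**Lemma 4.** For every $\xi>0$, there exist a formula $\tau$ of size $s\ge2$ and a number $0<\eta\le\xi/s$ such that

$$\gamma(\tau(V))\le\eta\ \text{ for all }V\in\mathcal A,\qquad t(\tau(V'))\le\eta\ \text{ for all }V'\in\mathcal B. \tag{9}$$

*Proof.* Call a formula *good* at $V$ if $\gamma(\tau(V))<\frac18$, and *bad* at $V$ if $t(\tau(V))<\frac18$. Both conditions are open in $V$.

Consider the map $Q\mapsto(Q\circledast Q)\boxtimes(Q\circledast Q)$. By (3), it takes $\gamma$ to at most $4\gamma^2$, and $t$ to at most $4t^2$. Applying it $k$ times multiplies the size by $4^k$, and replaces the bound $\frac18$ by $2^{-2^k}$ in both conditions. We call this *amplification*.

Fix $V\in\mathcal A$ and $V'\in\mathcal B$. By assumption, some formula $\tau_0$ satisfies $1-M(\tau_0(V))>1-M(\tau_0(V'))$. Since $1-M$ is multiplicative under $\boxtimes$, it follows from (1) that a high $\boxtimes$-power $\tau_1$ of $\tau_0$ satisfies $C(\tau_1(V))>C(\tau_1(V'))$.

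Apply polarization to $\tau_1(V)$ and $\tau_1(V')$. The limiting fractions $C(\tau_1(V))$ and $1-C(\tau_1(V'))$ sum to more than one. Hence some common sequence of maps gives capacity above $1-\delta$ at $V$ and below $\delta$ at $V'$. For small $\delta$, (1) shows that the resulting formula is good at $V$ and bad at $V'$.

Now fix only $V$. By compactness of $\mathcal B$, there are finitely many formulas, all good on a neighborhood of $V$, such that at least one is bad at each point of $\mathcal B$. Amplify them sufficiently and combine them by $\boxtimes$. By (3), the result is good on that neighborhood and bad on all of $\mathcal B$.

Finitely many such neighborhoods cover $\mathcal A$. Amplify their formulas sufficiently and combine them by $\circledast$. By (3), the result is good on all of $\mathcal A$ and bad on all of $\mathcal B$. A final amplification proves the lemma, since $4^k2^{-2^k}\to0$. $\square$

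## 4.2 Construction and Analysis of the Ensemble

The idea is to mask every check of a universal ensemble by punctured bits. BP recovers these bits on $\mathcal A$, and learns almost nothing about them on $\mathcal B$.

Let $0<R<R_0<\min_{\mathcal A}C$. Take a universal ensemble of design rate at least $R_0$ which attains all of $\mathcal A$. Its graph, with empty checks deleted, is called the *main graph*. It has $N$ variable nodes of degree at most $d$, and hence at most $dN$ checks. Choose $\varepsilon>0$ such that $(R_0-2\varepsilon)/(1+\varepsilon)\ge R$.

The perfect channel dominates every channel, so it is not in $\mathcal B$. Thus $p_0=\min_{\mathcal B}P$ is positive. By Lemma 4, choose $\tau$, $s$ and $\eta$ which satisfy (9) and

$$4\eta s\,(8+3d/\varepsilon)\le1,\qquad 8d\eta^3\le p_0. \tag{10}$$

Represent $\tau$ by a Tanner tree as follows. Each leaf is a transmitted bit. Each operation introduces a punctured bit. For $\boxtimes$, one check makes this bit the sum of its two children. For $\circledast$, two checks make it equal to both children. The tree has $2s-1$ variable nodes and at most $2s-2$ checks.

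The main graph is extended in four steps.

1. Add $K=\lceil\varepsilon N/s\rceil$ copies of this tree. Their roots are called *key nodes*.
2. Attach a new check to each non-root variable node of these trees.
3. Give each check of Step 2, and each check of the main graph, three additional edges to key nodes. Spread these edges as evenly as possible over the key nodes.
4. Add $K$ checks of degree three whose edges all go to key nodes, three to each key node.

The edges of Steps 3 and 4 are called *key edges*. They are placed by uniformly random matchings of sockets. Degrees are bounded and each matching has $\Theta(N)$ sockets, so the graph remains locally cycle-free. Each key node has at most $D=6s+3ds/\varepsilon$ key edges.

The construction adds $sK$ transmitted bits. It lowers the number of variable nodes minus checks by at most $2sK$. The design rate is therefore at least $R$.

In the following analysis, messages are regarded as channels on the computation tree.

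*Success on $\mathcal A$.* Let $z_\ell$ be the largest Bhattacharyya constant of a message sent by a key node along a key edge at iteration $\ell$. Once $\ell$ exceeds the depth of the tree, each such message includes the information $\tau(V)$ from the tree of that node. Hence $z_\ell\le\eta$. The message also includes at least two messages from checks of Step 4. By (3),

$$z_{\ell+1}\le\eta\,(2z_\ell)^2,$$

so $z_\ell\to0$. The key nodes are thus decoded. Every other node of the trees receives from its check of Step 2 a message with Bhattacharyya constant at most $3z_\ell$, so it is decoded as well.

For a node of the main graph, fix $k$. Discard all information except its computation tree for $k$ iterations in the main graph, and the key messages entering the checks of that tree. These key messages tend to $S_1$, which is neutral for $\boxtimes$. There are finitely many possible trees, so continuity shows that the limiting error probability is at most that of the main graph after $k$ iterations. The average of the latter vanishes as $k\to\infty$.

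*Failure on $\mathcal B$.* Put $\delta=2\eta$. We show by induction on the iterations that every message sent by a key node along a key edge has $t\le\delta$. Initially, these messages are useless.

Every check with key edges has three of them. By (3) and the induction hypothesis, its messages to key nodes have $t\le\delta^2$, and its messages to other nodes have $t\le\delta^3$.

Each tree therefore receives fewer than $2s$ side messages at its non-root nodes, each with $t\le\delta^3$. Such a message is a degraded version of an erasure channel which reveals the bit with probability $\delta^3$. With probability at least $1-2s\delta^3$, none of these erasure channels reveals its bit. Hence the combined information which a tree passes to its root has $t\le\eta+2s\delta^3$. By (3) and (10), the next message of a key node satisfies

$$t\le\eta+2s\delta^3+D\delta^2\le\eta+4\eta^2(2s+D)\le2\eta.$$

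This completes the induction.

A variable node of the main graph consequently has $t\le t(V')+d\delta^3$ at every iteration. Its error probability is at least $P(V')-4d\eta^3\ge p_0/2$. These nodes form a positive fraction of all variable nodes, so $V'$ is not attained.

## 4.3 Statement of the Main Result of Section 4

**Theorem 2 (Attainable regions for arbitrary MBIOS channels).** Let $\mathcal A$ and $\mathcal B$ be non-empty compact sets of MBIOS channels, and let $0<R<\min_{\mathcal A}C$. The following statements are equivalent.

1. Some ensemble attains every channel of $\mathcal A$ and no channel of $\mathcal B$.
2. No member of $\mathcal B$ dominates a member of $\mathcal A$.
3. Some ensemble with bounded degrees and design rate at least $R$ attains every channel of $\mathcal A$ and no channel of $\mathcal B$.

*Proof.* Statement 1 implies Statement 2 by (5). Statement 2 implies Statement 3 by Section 4.2. Statement 3 contains Statement 1. $\square$

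# 5 The Special Case of Parallel Gaussian Channels

Domination involves infinitely many formulas. For the Gaussian profiles considered here, it reduces to two inequalities.

For two profiles, let $\Delta(\nu)=\mu([0,\nu])-\mu'([0,\nu])$. We say that $\mu$ is *less spread* than $\mu'$, and $\mu'$ is *more spread* than $\mu$, if there exists $\nu_0\in[0,\infty]$ such that $\Delta\le0$ below $\nu_0$ and $\Delta\ge0$ above $\nu_0$. Two profiles *cross at most once* if one of them is less spread than the other. A point mass is less spread than every profile.

**Lemma 5.** Let $\Phi\in\{P,M\}$. Then $W_\mu\preceq_\Phi W_{\mu'}$ in each of the following cases:

(a) $\mu$ is less spread than $\mu'$, and $\gamma(W_\mu)\le\gamma(W_{\mu'})$.

(b) $\mu$ is more spread than $\mu'$, and $\Phi(W_\mu)\le\Phi(W_{\mu'})$.

*Proof.* Let $g$ be the kernel of $\Phi$ in (4). For $U\in\mathcal U$, put

$$f_U(\nu)=\Phi(W_\nu\circledast U)=e^{-\nu}(N_\nu*g*b_U)(0).$$

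This function is continuous on $[0,\infty]$ and vanishes at infinity. The heat equation $\partial_\nu N_\nu=N_\nu''$ gives

$$-f_U'(\nu)=e^{-\nu}r_U(\nu),\qquad r_U(\nu)=\big(N_\nu*(g-g'')*b_U\big)(0). \tag{11}$$

Here $g-g''$ is the unit point mass at zero for $\Phi=P$, and it equals $2\operatorname{sech}^3$ for $\Phi=M$. Write $r_0$ for $r_U$ with $U=S_0$. We establish two monotonicity properties.

*The function $r_U$ is non-increasing.* By Wintner's theorem, $(g-g'')*b_U$ consists of an atom at zero and an even density $\rho$ which is non-increasing in $|y|$. The atom contributes a multiple of $\nu^{-1/2}$ to $r_U$. The density contributes $\mathbb E\,\rho(\sqrt{2\nu}\,G)$, where $G$ is standard Gaussian. Both terms are non-increasing in $\nu$.

*The ratio $r_U/r_0$ is non-decreasing.* For $\Phi=P$, the ratio equals $\int e^{-y^2/(4\nu)}\,db_U$, and the claim is immediate. For $\Phi=M$, the ratio is the mean of

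$$\psi(y)=\frac12\int\Big[(\cosh u+\sinh u\tanh y)^{-3}+(\cosh u-\sinh u\tanh y)^{-3}\Big]\,b_U(du)$$

under the probability density proportional to $N_\nu(y)\operatorname{sech}^3y$. The integrand is even and convex in $\tanh y$, so $\psi$ is non-decreasing in $|y|$. For $\nu'>\nu$, the ratio $N_{\nu'}/N_\nu$ increases with $|y|$. The mean of $\psi$ is therefore non-decreasing in $\nu$.

By (11) and Fubini's theorem,

$$\Phi(W_\mu\circledast U)-\Phi(W_{\mu'}\circledast U)=\int_0^\infty e^{-\nu}r_U(\nu)\Delta(\nu)\,d\nu. \tag{12}$$

Similarly, $\gamma(W_\mu)-\gamma(W_{\mu'})=\int e^{-\nu}\Delta\,d\nu$ and $\Phi(W_\mu)-\Phi(W_{\mu'})=\int e^{-\nu}r_0\Delta\,d\nu$.

If $\Delta\le0$ everywhere, then (12) is non-positive. If $\Delta\ge0$ everywhere, either hypothesis forces $\Delta=0$ almost everywhere. Otherwise, $\Delta$ changes sign at some $\nu_0\in(0,\infty)$. The two monotonicity properties then give, pointwise,

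$$r_U\Delta\le r_U(\nu_0)\,\Delta\quad\text{in case (a)},\qquad r_U\Delta\le\frac{r_U(\nu_0)}{r_0(\nu_0)}\,r_0\Delta\quad\text{in case (b)}.$$

Integration against $e^{-\nu}$ shows that (12) is non-positive. $\square$

Lemma 1, Theorem 1 and Lemma 5 together give the following criterion.

**Corollary 1.** If $\mu$ and $\mu'$ cross at most once, then $W_\mu$ dominates $W_{\mu'}$ if and only if

$$M(W_\mu)\le M(W_{\mu'})\qquad\text{and}\qquad\gamma(W_\mu)\le\gamma(W_{\mu'}). \tag{13}$$

# 6 Attainable Regions for Parallel Gaussian Channels

Fix $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=1$, and identify a point of

$$\mathcal P=\{(\nu_1,\nu_2):0\le\nu_1\le\nu_2\le\infty\}$$

with the profile $\alpha_1\delta_{\nu_1}+\alpha_2\delta_{\nu_2}$. For $\alpha_1=\alpha_2$, which is the setting of the numerical examples in [2], the ordering of the SNRs is no restriction. Put

$$\overline M=\alpha_1M(W_{\nu_1})+\alpha_2M(W_{\nu_2}),\qquad\overline\gamma=\alpha_1e^{-\nu_1}+\alpha_2e^{-\nu_2}.$$

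A subset of $\mathcal P$ is *monotone* if, together with any point, it contains every point of $\mathcal P$ at which both $\overline M$ and $\overline\gamma$ are no larger.

**Theorem 3 (Characterization of the attainable regions for two Gaussian channels).**

1. The attainable region in $\mathcal P$ of every ensemble is monotone.
2. Let $\Lambda\subseteq\mathcal P$ be non-empty, closed and monotone. Let $\mathcal O\supseteq\Lambda$ be relatively open in $\mathcal P$, and let $0<R<\min_\Lambda C$. Then some ensemble with bounded degrees and design rate at least $R$ has an attainable region in $\mathcal P$ which contains $\Lambda$ and is contained in $\mathcal O$.

*Proof.* Consider two points of $\mathcal P$. If $\nu_1'\le\nu_1\le\nu_2\le\nu_2'$, the first profile is less spread than the second. In the opposite nesting, it is more spread. In the remaining cases, the points are ordered coordinatewise and $\Delta$ has a constant sign. Corollary 1 therefore applies to every pair of points.

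Part 1 now follows from (5). For Part 2, apply Theorem 2 with $\mathcal A=\Lambda$ and $\mathcal B=\mathcal P\setminus\mathcal O$. Both sets are compact. Since $\Lambda$ is monotone, no point of $\mathcal B$ dominates a point of $\Lambda$. If $\mathcal B$ is empty, a universal ensemble suffices. $\square$

*Discussion.* The proof uses only compactness and the fact that any two profiles cross at most once. It therefore also characterizes the sections of attainable regions for $J>2$ in which two ordered SNRs vary and the others are fixed. The condition on the rate cannot be relaxed beyond equality, because Fano's inequality bounds the design rate by the capacity of every attained channel.

For an arbitrary profile $\mu$, define three effective SNRs by

$$P(W_{\nu_P})=P(W_\mu),\qquad M(W_{\nu_M})=M(W_\mu),\qquad e^{-\nu_\gamma}=\int e^{-\nu}\,d\mu.$$

The last one is the exponential effective SNR. The *threshold* $\nu^*$ of an ensemble is the infimum of those $\nu$ for which it attains $W_\nu$.

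**Theorem 4 (Sharp bounds for any number of Gaussian channels).** For every ensemble, every profile $\mu$ and every $\ell$,

$$P_b^{(\ell)}(W_{\nu_\gamma})\le P_b^{(\ell)}(W_\mu)\le\min\Big\{P_b^{(\ell)}(W_{\nu_P}),\ 2P_b^{(\ell)}(W_{\nu_M})\Big\}. \tag{14}$$

In particular, $W_\mu$ is attained if $\nu_M>\nu^*$, and it is not attained if $\nu_\gamma<\nu^*$.

Both conclusions are sharp for every $\mu$. If $\nu>\nu_M$, some ensemble attains $W_\nu$ but not $W_\mu$. If $\nu<\nu_\gamma$, some ensemble attains $W_\mu$ but not $W_\nu$. In each case, the design rate can be made arbitrarily close to the capacity of the attained channel.

*Proof.* A point mass is less spread than $\mu$. Lemma 5 therefore gives

$$W_{\nu_\gamma}\preceq_PW_\mu\preceq_PW_{\nu_P},\qquad W_\mu\preceq_MW_{\nu_M}.$$

Theorem 1 and (5) yield (14). The threshold statements follow, since every $W_\nu$ with $\nu>\nu^*$ is attained, by degradation.

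If $\nu>\nu_M$, then $M(W_\mu)>M(W_\nu)$, so $W_\mu$ does not dominate $W_\nu$ by Lemma 1. If $\nu<\nu_\gamma$, then $\gamma(W_\nu)>\gamma(W_\mu)$, so $W_\nu$ does not dominate $W_\mu$. In both cases, apply Theorem 2 to two single channels. $\square$

# 7 Examples and Applications

## 7.1 Accumulate-Based Codes of Rate One-Third

Consider two equally likely channels with $(E_b/N_0)_1=0$ dB and $(E_b/N_0)_2=2$ dB, at rate $\frac13$. Then $\nu_1\approx0.3333$ and $\nu_2\approx0.5283$, which give $\nu_P\approx0.4205$ and $\nu_\gamma\approx0.4261$.

By (14), the asymptotic bit error probability after any number of iterations lies between its single-channel values at $E_b/N_0=1.07$ dB and $1.00$ dB. This holds for all the RA and ARA ensembles of [2], and it requires no information about their structure.

## 7.2 Noise Boundaries Need Not Be Convex

By (11), $-\frac{d}{d\nu}M(W_\nu)=2e^{-\nu}q(\nu)$, where $q(\nu)=\mathbb E\operatorname{sech}^3(\sqrt{2\nu}\,G)$ is strictly decreasing. At a point with $0<\nu_1<\nu_2<\infty$, the level curves of $\overline\gamma$ and $\overline M$ therefore have the distinct slopes

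$$-\frac{\alpha_1}{\alpha_2}e^{\nu_2-\nu_1}\qquad\text{and}\qquad-\frac{\alpha_1}{\alpha_2}e^{\nu_2-\nu_1}\frac{q(\nu_1)}{q(\nu_2)}.$$

The union of the two corresponding sublevel sets is closed and monotone, and it has a re-entrant corner at this point. By Theorem 3, there are ensembles whose attainable regions are not convex in $(\nu_1,\nu_2)$.

## 7.3 Fading, Puncturing and Polar Codes

Fully interleaved Rayleigh fading with mean SNR $\bar\nu$ has $\nu_\gamma=\ln(1+\bar\nu)$. The Rayleigh threshold of every ensemble is therefore at least $e^{\nu^*}-1$.

Random puncturing of a fraction $p$ of the bits corresponds to $\mu=p\delta_0+(1-p)\delta_\nu$. BP succeeds if $p+(1-p)M(W_\nu)<M(W_{\nu^*})$, and it fails if $p+(1-p)e^{-\nu}>e^{-\nu^*}$.

Finally, every synthetic channel of a polar code is given by a formula $\tau$. Theorem 1 and Lemma 5 thus give

$$P(\tau(W_{\nu_\gamma}))\le P(\tau(W_\mu))\le P(\tau(W_{\nu_P}))$$

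for each synthetic channel, at every finite block length.

# 8 Summary

For BP decoding on locally cycle-free Tanner graphs with a random mapper, domination and capacity are the only constraints on attainable regions, up to approximation at the boundary. For two Gaussian channels with ordered SNRs, domination amounts to comparing the average MMSE and the average Bhattacharyya constant. For any number of Gaussian channels, these two averages give the best inner and outer bounds which follow from the single-channel threshold.

The ensembles of Section 4 serve to show that no further constraint exists, and they are not proposed as practical codes. Two questions are left open. One is an explicit necessary and sufficient criterion for profiles which cross more than once. The other is the extension of Theorem 1 to constituent codes with larger trellises.

# Appendix

## Proof of Lemma 2 for the Check-Node Operation

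The function $w$ in (6) is non-increasing, and integrability forces it to tend to zero at $1$. Hence every unimodal channel is a mixture of $S_0$, $S_1$, and channels whose reliability has a density proportional to $(1-\theta^2)^{-3/2}$ on an interval $(0,e^{-a})$ with $a>0$. The channels $S_0$ and $S_1$ are absorbing and neutral for $\boxtimes$, respectively. It therefore suffices to combine two channels of the last kind, with parameters $a_1,a_2>0$.

The product of their reliabilities has no atoms. Its density at $r=e^{-c}$ vanishes for $c<a_1+a_2$. Otherwise, it is proportional to

$$\int_{a_1}^{c-a_2}\Big[(1-e^{-2a})(1-e^{-2(c-a)})\Big]^{-3/2}da.$$

Multiply this by $(1-r^2)^{3/2}$, and use the identity

$$\frac{1-e^{-2(a+b)}}{(1-e^{-2a})(1-e^{-2b})}=\frac{\coth a+\coth b}{2}.$$

With $\varphi(a,b)=(\coth a+\coth b)^{3/2}$, it remains to show that

$$F(c)=\int_{a_1}^{c-a_2}\varphi(a,c-a)\,da$$

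is non-decreasing for $c>a_1+a_2$.

Since $\varphi$ is symmetric, $F=F_1+F_2$, where $F_i(c)=\int_{a_i}^{c/2}\varphi(a,c-a)\,da$ is an oriented integral. Put $h=c/2$ and $b=2h-a$. The derivative $\partial_b\varphi$ is negative. Whether $a_i\le h$ or $a_i>h$, we therefore have

$$F_i'(c)=\tfrac12\varphi(h,h)+\int_{a_i}^h\partial_b\varphi\,da\ \ge\ \sqrt2\,(\coth h)^{3/2}-\int_0^h|\partial_b\varphi|\,da. \tag{A.1}$$

Since $\coth a+\coth b=\sinh(2h)/(\sinh a\sinh b)$,

$$|\partial_b\varphi|=\tfrac32(\sinh2h)^{1/2}(\sinh a)^{-1/2}(\sinh b)^{-5/2}.$$

For $0<a\le h$ we have $b\ge h$. Thus $\sinh a\ge a$ and $\sinh b\ge b\,(\sinh h)/h$. The substitution $v=a/(2h-a)$ gives

$$\int_0^ha^{-1/2}(2h-a)^{-5/2}\,da=\frac1{4h^2}\int_0^1v^{-1/2}(1+v)\,dv=\frac2{3h^2}.$$

Consequently,

$$\int_0^h|\partial_b\varphi|\,da\le\frac{(\sinh2h)^{1/2}}{h^2}\Big(\frac h{\sinh h}\Big)^{5/2}=\frac{\sqrt{2h\cosh h}}{\sinh^2h}\le\sqrt2\,(\coth h)^{3/2},$$

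where the last step uses $h\le\sinh h$ and $\cosh h\ge1$. By (A.1), both $F_1'$ and $F_2'$ are non-negative. $\square$
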